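# An approximate separation principle for decentralized control of networked linear systems with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of linear subsystems with nearest-neighbor coupling, output feedback and delayed sharing of information is considered. The agents perform $r$ rounds of communication per time step. The noise has finite variance and an otherwise arbitrary joint distribution. The plant is stabilizable and detectable by nearest-neighbor gains, and the cost is smooth and strongly convex. Either the cost is quadratic and the graph is arbitrary, or the graph has subexponential growth. In the second case, convex input constraints are allowed for stable plants.

Let each agent solve the *centralized* problem in which it controls the whole network from its own data, and apply its own component of the solution. The loss of this strategy relative to the *exact decentralized optimum* is shown to be at most an exponentially weighted sum of the marginal values of a round of communication. Consequently, the losses are summable in $r$. Moreover, a fixed average of such strategies, using $O(\log(1/\varepsilon))$ additional rounds, matches the optimal $r$-round strategy up to a fraction $\varepsilon$ of the total value of information. The constants do not depend on the network size, the horizon or the noise.

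For unconstrained quadratic problems with unpredictable process noise, the strategy consists of one Riccati equation and control-free MMSE (minimum mean squared error) estimates. LLMS (linear least mean square) estimates give the same guarantee relative to the best linear strategy. In the worst case, logarithmically many additional rounds are necessary for any noise-independent rule that maps an agent's MMSE estimates to its action.

## I. Introduction

Vehicle fleets, power grids and robot teams consist of many coupled subsystems whose controllers see the rest of the network only after a delay. Their disturbances are often neither Gaussian nor independent across sites. With a single controller and white noise, this causes no conceptual difficulty. The problem is a partially observed Markov decision process (POMDP), and for quadratic cost it separates into a Riccati equation and a Bayesian filter.

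Afshari and Mahajan [1] showed that this separation survives decentralization in a star network, provided that all agents observe the hub's state and each leaf affects only its own dynamics. The optimal actions are linear in MMSE estimates, the gains do not depend on the noise, and LLMS estimates give the best linear strategy. They asked whether these features persist under delayed sharing and coupling between the agents, and named general graphs as the eventual goal.

Exact results in this direction are limited. For Gaussian noise and partially nested information, linear strategies are optimal [2]. Explicit solutions on general graphs are known for state feedback with noise that is independent across agents [3]. With output feedback, the estimation and control gains are coupled already for two agents [4], and structural results for larger graphs restrict the graph, the cost and the noise correlations [5]. The common information approach [6] is general, but its dynamic program optimizes over functions of private information.

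Approximation results usually compare a local controller with the *centralized* optimum. They rely on spatial decay of the optimal gains [7]–[9], weak interactions [10], or decay of correlations [11]. For static estimation with side information, El Alaoui and Montanari [12] obtain such a comparison on amenable graphs and show that it can fail on random regular graphs. This route is not available uniformly over noise distributions. In Example 1 below, half of the value of information is out of reach of every $r$-round strategy, however large $r$ is.

In this paper we compare directly with the *decentralized* optimum. Each agent solves a centralized surrogate problem in which it chooses everybody's action from its own data, and then applies its own component. Under the assumptions summarized in the abstract, our first main result (Theorems 1 and 2) shows the following.

- This strategy is suboptimal only to the extent that adding or removing a few rounds of communication changes the optimal cost.
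- It is within a fraction $\varepsilon$ of the total value of information from the optimum for all but $O(1/\varepsilon)$ values of $r$.
- For *every* $r$, a fixed geometric average of these strategies, with $O(\log(1/\varepsilon))$ additional rounds, matches the optimal $r$-round cost to the same accuracy.

Thus, at a logarithmic price in communication, these decentralized problems reduce to centralized ones, whatever the noise.

Our second main result (Theorems 3–5) concerns quadratic costs. It gives the features found in [1], in this approximate sense, on every graph. It also shows that the logarithmic price is necessary for rules based on an agent's own MMSE estimates.

The proof compares the surrogate solution of agent $i$, at a node $b$ hops away, with two team optima. The optimum with $r-b$ rounds supplies a feasible action, and the optimum with $r+b$ rounds supplies a first-order condition. The resulting error is a difference of optimal costs, which telescopes.

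Several ingredients are classical. These are static reduction [2], first-order conditions for convex teams [13], decay of inverses of banded matrices [14], and exponential weights [15]. The geometric choice of radius is borrowed from graph decomposition [16]. Comparing a simple design that has extra resources with an optimal design that does not is in the spirit of [17].

### A. Notation

The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|$ is the operator norm. For random vectors, $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$. Given a process $q_i(t)$, we write $q_i$ for its values stacked over time, and $q$ for its values stacked over agents and time.

The symbols $K$ and $\mu$ denote positive constants that may change from line to line. They depend only on the parameters $\lambda,\Lambda,\alpha$ below and, in the convex case, on the growth function $\varphi$.

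## II. Model and Problem formulation

### A. Problem formulation

The agents $N=\{1,\dots,n\}$ are the vertices of a connected graph with distance $d(i,j)$. The horizon is $T$. A block matrix is *nearest-neighbor* if its $(i,j)$ block vanishes whenever $d(i,j)>1$.

*1) System dynamics.* Agent $i$ has state $x_i(t)$, action $u_i(t)$ and measurement $y_i(t)$. In stacked form,
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
where $A$ is nearest-neighbor and $B,C$ are block diagonal.

**Assumption 1.** The primitive random variables $x(1)$, $w(1{:}T)$, $v(1{:}T)$ are square integrable.

No independence is assumed, either across agents or across time.

**Assumption 2.** There are nearest-neighbor matrices $L^\circ,F$ and constants $\Lambda\ge1$, $\alpha\in(0,1)$ such that $A,B,C,L^\circ,F$ have norm at most $\Lambda$, and
$$\|(A-BL^\circ)^t\|\le\Lambda\alpha^t,\qquad \|(A-FC)^t\|\le\Lambda\alpha^t,\qquad t\ge0 .$$

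*2) Information structure.* With $r\ge1$ rounds of communication per step, measurements travel $r$ hops per step. Agent $i$ therefore knows
$$I_i^r(t)=\{y_j(s): s\le t,\ d(i,j)\le r(t-s+1)\}.$$
The problem is centralized once $r$ reaches the diameter of the graph.

*3) Admissible control strategies.* An $r$-round strategy chooses $u_i(t)\in U_i$ as a square-integrable measurable function of $I_i^r(t)$. Each $U_i$ is closed, convex and contains $0$. If some $U_i$ is not the whole space, we require $L^\circ=0$.

*4) System performance and control objective.* The cost of a strategy $g$ is
$$J(g)=\mathbb E\sum_{t=1}^Tc_t(x(t),u(t)).$$

**Assumption 3.** Each $c_t$ is twice continuously differentiable, with $c_t(0)=0$ and $\nabla c_t(0)=0$. At every point its Hessian is nearest-neighbor in the blocks $(x_i,u_i)$, and for a constant $\lambda>0$,
$$\lambda|u+L^\circ x|^2\le z^\top(\nabla^2c_t)z\le\Lambda|z|^2\qquad\text{for all } z=(x,u).$$

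The lower bound holds if $c_t$ is strongly convex. When $L^\circ=0$, it also holds for $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$.

**Assumption 4.** One of the following holds.

- *Quadratic case:* each $c_t$ is a quadratic form and the actions are unconstrained. The graph is arbitrary.
- *Convex case:* $|\{j:d(i,j)=b\}|\le\varphi(b)$ for all $i$ and $b$, where $b^{-1}\log\varphi(b)\to0$.

Assumptions 1–4 are in force throughout.

**Problem 1.** Minimize $J(g)$ over all $r$-round strategies. The optimal cost is denoted by $J_r^*$.

**Problem 2.** In the quadratic case, minimize $J(g)$ over affine $r$-round strategies.

### B. Roadmap of the solution approach

Section III rewrites Problem 1 as a convex problem with control-free information and shows that its Hessian is local. Section IV introduces the surrogate problems, bounds their loss, and establishes the limits of the approach. Section V treats Problem 2.

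## III. Preliminary results

### A. State and control splitting and static reduction

Define an observer by $\bar x(1)=0$ and
$$\bar x(t+1)=A\bar x(t)+Bu(t)+F\tilde y(t),\qquad \tilde y(t)=y(t)-C\bar x(t).$$
The error $e=x-\bar x$ satisfies
$$e(t+1)=(A-FC)e(t)+w(t)-Fv(t),$$
and $\tilde y=Ce+v$. Hence $e$ and $\tilde y$ are control-free.

Split the action as $u(t)=-L^\circ\bar x(t)+q(t)$, and call $q$ the *correction*. Let $z^\circ=(x^\circ,u^\circ)$ be the trajectory for $q=0$. Then
$$\begin{gathered}x=x^\circ+\xi,\qquad u=u^\circ+q-L^\circ\xi,\\ \xi(1)=0,\qquad \xi(t+1)=(A-BL^\circ)\xi(t)+Bq(t).\end{gathered}\tag{1}$$
We abbreviate (1) as $z=z^\circ+\Phi q$. The cost becomes $J(q)=\mathbb E f(q)$, where $f(q)=\sum_tc_t\big((z^\circ+\Phi q)(t)\big)$.

For $r\ge1$, let
$$\mathcal F_i^r(t)=\sigma\big(\tilde y_j(s):s\le t,\ d(i,j)\le r(t-s+1)\big).$$
For $r\le0$, let $\mathcal F_i^r(t)$ be trivial. These $\sigma$-algebras increase with $t$ and $r$, and the triangle inequality gives:

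**(P1)** $\mathcal F_j^r(t)\subseteq\mathcal F_i^{r+b}(t)$ whenever $d(i,j)\le b$.

Let $\mathcal A_i^r$ be the set of square-integrable, $U_i$-valued processes adapted to $\mathcal F_i^r$, and let $\mathcal A^r=\prod_i\mathcal A_i^r$.

**Lemma 1.** For $r\ge1$, the corrections generated by $r$-round strategies are exactly the elements of $\mathcal A^r$. Affine strategies correspond to corrections that are affine in the available $\tilde y_j(s)$.

See Appendix A for the proof. From now on we identify strategies with their corrections.

### B. Locality of the cost

Consider matrices whose blocks are indexed by pairs (agent, time). Such a matrix is *$b$-banded* if its $((i,t),(j,s))$ block vanishes whenever $d(i,j)>b$ or $|t-s|>b$. It is *local* if it can be written as $\sum_{b\ge0}M^{(b)}$, where $M^{(b)}$ is $b$-banded and $\|M^{(b)}\|\le Ke^{-\mu b}$.

**Lemma 2.**

1. Sums, products and transposes of local matrices are local.
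2. If $M$ is local and symmetric and $M\succeq\lambda I$, then $M^{-1}$ is local.
3. We have $\lambda I\preceq\nabla^2f\preceq KI$. For every realization of the noise and all $q,q'$,
$$\nabla f(q)-\nabla f(q')=H(q-q')$$
for a symmetric local matrix $H\succeq\lambda I$. In the quadratic case, $H$ is a fixed deterministic matrix.

See Appendix B for the proof.

### C. Properties of the optimal strategies

The set $\mathcal A^r$ is closed and convex in $L^2$, and $J$ is continuous and strongly convex. So for every integer $r$, there is a unique minimizer $q^r$ of $J$ over $\mathcal A^r$. This extends $J_r^*=J(q^r)$ to $r\le0$, where it is the cost of the best deterministic correction.

Let $J^*_\infty$ be the centralized optimal cost, and define
$$\delta_l=J_l^*-J_{l+1}^*\ge0,\qquad V=\sum_{l\ge0}\delta_l=J_0^*-J_\infty^* .$$
We call $\delta_l$ the *marginal value of a round* and $V$ the *total value of information*.

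**Lemma 3.** The optimal corrections have the following properties.

**(P2)** $\langle\nabla_jf(q^r),p_j-q_j^r\rangle\ge0$ for every $j\in N$ and $p_j\in\mathcal A_j^r$.

**(P3)** For $k\le l$, the numbers $\gamma_j(k,l)=\langle\nabla_jf(q^l),q_j^k-q_j^l\rangle$ are nonnegative, and
$$\sum_j\gamma_j(k,l)+\frac\lambda2\|q^k-q^l\|^2\le J_k^*-J_l^* .$$

**(P4)** $V\le K\,\mathbb E\big[|x(1)|^2+\sum_t(|w(t)|^2+|v(t)|^2)\big]$.

*Proof.* (P2) is the first-order condition. It holds agent by agent because $\mathcal A^r$ is a product. (P3) follows from (P2), the inclusion $\mathcal A_j^k\subseteq\mathcal A_j^l$, and strong convexity.

For (P4), the bounds $0\le c_t(z)\le\Lambda|z|^2/2$ give $V\le J(0)\le\Lambda\|z^\circ\|^2/2$. By Assumption 2, $z^\circ$ is obtained from the noise by linear filters with gain at most $K$. ∎

In particular, $V$ is bounded per agent and per time step whenever the noise has bounded second moments.

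## IV. Main results for Problem 1

### A. Centralized surrogate problems

Fix an agent $i$ and $r\ge1$. The *surrogate problem* of agent $i$ is to minimize $J(p)$ over square-integrable $p$ such that, for **every** $j\in N$,
$$p_j(t)\in U_j\quad\text{and}\quad p_j(t)\text{ is }\mathcal F_i^r(t)\text{-measurable}.$$
This problem has a single decision maker with perfect recall. When $L^\circ=F=0$, it is the original plant run by one controller that observes $I_i^r(t)$.

Denote its unique solution by $p^{i,r}$. As in (P2),
$$\langle\nabla_jf(p^{i,r}),p_j-p_j^{i,r}\rangle\ge0\quad\text{for every $j$ and every feasible }p_j.\tag{2}$$
Let $g^r$ be the $r$-round strategy with correction $\hat q_i=p_i^{i,r}$, $i\in N$.

**Theorem 1.** Under Assumptions 1–4, for every $r\ge1$,
$$J(g^r)-J_r^*\le K\sum_{l\ge0}e^{-\mu|l-r|}\,\delta_l .\tag{3}$$

*Proof.* Write $q=q^r$ and $W_b=J^*_{r-b}-J^*_{r+b}$. Since $W_b$ is a sum of terms $\delta_l$ with $|l-r|\le b$, it suffices to prove
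$$J(\hat q)-J(q)\le K\sum_{b\ge0}e^{-\mu b}W_b.\tag{4}$$

**The convex case.** Fix $i$, and write
$$p=p^{i,r},\qquad a=p-q,\qquad h=\nabla f(p)-\nabla f(q).$$

*Step 1: weighted monotonicity.* Let $\omega_j=e^{-\theta d(i,j)}$ and $\Omega=\operatorname{diag}(\omega_j^{1/2}I)$. By Lemma 2, $h=Ha$, and the blocks of $H$ indexed by agents satisfy $\|H_{jk}\|\le Ke^{-\mu d(j,k)}$. For $\theta\le\mu$, the Schur test gives
$$\|\Omega H\Omega^{-1}-H\|\le K\sum_b\varphi(b)e^{-\mu b}(e^{\theta b/2}-1)\le K\theta .$$
Fix $\theta>0$ so that the right side is at most $\lambda/2$. Put $X^2=\sum_j\omega_j\|a_j\|^2$. Since $\Omega h=(\Omega H\Omega^{-1})\Omega a$, taking expectations gives
$$\sum_j\omega_j\langle h_j,a_j\rangle\ge\frac\lambda2X^2,\qquad\sum_j\omega_j\|h_j\|^2\le KX^2.\tag{5}$$

*Step 2: comparison with two team optima.* For $j\in N$ and $b\ge0$, define
$$s_j^+(b)=\nabla_jf(q^{r+b})-\nabla_jf(q),\qquad s_j^-(b)=q_j^{r-b}-q_j,$$
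$$\epsilon_j(b)=\gamma_j(r-b,r+b)+\|s_j^+(b)\|^2+\|s_j^-(b)\|^2 .$$
These quantities do not depend on $i$. By (P3) and the Lipschitz continuity of $\nabla f$,
$$\epsilon_j(b)\ge0,\qquad\sum_j\epsilon_j(b)\le KW_b.\tag{6}$$

Now take $b=d(i,j)$. By (P1), $q_j^{r-b}$ is feasible for the surrogate problem of agent $i$, and $p_j\in\mathcal A_j^{r+b}$. So (2) and (P2) give
$$\langle\nabla_jf(p),p_j-q_j^{r-b}\rangle\le0,\qquad\langle\nabla_jf(q^{r+b}),p_j-q_j^{r+b}\rangle\ge0 .$$
Together these imply
$$\langle\nabla_jf(p)-\nabla_jf(q^{r+b}),\,p_j-q_j^{r-b}\rangle\le\gamma_j(r-b,r+b).$$
The left side equals $\langle h_j-s_j^+(b),\,a_j-s_j^-(b)\rangle$. Expanding it, we get
$$\langle h_j,a_j\rangle\le\epsilon_j(b)+(\|h_j\|+\|a_j\|)\,\epsilon_j(b)^{1/2}.$$

Multiply by $\omega_j$ and sum over $j$. With $Y_i^2=\sum_j\omega_j\epsilon_j(d(i,j))$, the bounds (5) and Cauchy–Schwarz give $\frac\lambda2X^2\le Y_i^2+KXY_i$. Hence $X\le KY_i$. Since $\omega_i=1$,
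$$\|a_i\|^2+\|h_i\|^2\le KY_i^2.\tag{7}$$

*Step 3: summation.* We have $\hat q_i-q_i=a_i$. Apply (2) with $j=i$ and the feasible point $q_i$ to get
$$\langle\nabla_if(q),\hat q_i-q_i\rangle=\langle\nabla_if(p),a_i\rangle-\langle h_i,a_i\rangle\le\|h_i\|\,\|a_i\|.$$
Combining this with (7) for every $i$,
$$J(\hat q)-J(q)\le\langle\nabla f(q),\hat q-q\rangle+K\|\hat q-q\|^2\le K\sum_iY_i^2 .$$
Finally, by (6),
$$\sum_iY_i^2\le\sum_b\varphi(b)e^{-\theta b}\sum_j\epsilon_j(b)\le K\sum_be^{-\theta b/2}W_b.$$
This proves (4).

**The quadratic case.** Here no growth bound is available, so we work with operator norms. Write $\nabla f(p)=Hp+\eta$, with $H$ deterministic, and put $\rho^k=\nabla f(q^k)$. As there are no constraints, (P2) reads
$$\mathbb E[\rho_j^k(t)\mid\mathcal F_j^k(t)]=0.\tag{8}$$

*Step 1: a formula for $\hat q$.* Let $\Pi_\tau$, $\Pi_{\ge\tau}$ and $\Pi_{\le\tau}$ be the coordinate projections onto the indicated times. Let $G_\tau$ be the inverse of the restriction of $H$ to times $t\ge\tau$, extended by zero. Set $G_{T+1}=0$ and $D_\tau=G_\tau-G_{\tau+1}$.

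The matrices $G_\tau$ are symmetric, and they are local by Lemma 2. From $G_\tau H\Pi_{\ge\tau}=\Pi_{\ge\tau}$ and $G_{\tau+1}HG_\tau=G_{\tau+1}$ we obtain
$$\sum_\tau D_\tau=H^{-1},\qquad D_\tau H=D_\tau H\Pi_{\le\tau},\qquad D_\tau=(I-G_{\tau+1}H)\Pi_\tau G_\tau.\tag{9}$$

We claim that
$$p^{i,r}=-\sum_\tau D_\tau\,\mathbb E[\eta\mid\mathcal F_i^r(\tau)].$$
This process is adapted to $\mathcal F_i^r$, because the rows of $D_\tau$ before time $\tau$ vanish. The gradient of $f$ at this process is
$$\sum_\tau HD_\tau\big(\eta-\mathbb E[\eta\mid\mathcal F_i^r(\tau)]\big).$$
By the transpose of the second identity in (9), only the terms with $\tau\ge t$ contribute at time $t$. Each of them has zero conditional mean given $\mathcal F_i^r(t)$. This is the first-order condition of the surrogate problem, so the claim holds.

Define the orthogonal projection $E_\tau$ by $(E_\tau a)_i(t)=\mathbb E[a_i(t)\mid\mathcal F_i^r(\tau)]$. The claim gives $\hat q=-\sum_\tau E_\tau D_\tau\eta$. Substituting $\eta=\rho^r-Hq$ and $q=\sum_\tau D_\tau Hq$, we get
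$$q-\hat q=\sum_\tau(I-E_\tau)D_\tau Hq+\sum_\tau E_\tau D_\tau\rho^r.\tag{10}$$

*Step 2: comparison with two team optima.* By (9), both $D_\tau$ and $D_\tau H$ have the form $M\Pi_\tau M'$ with $M,M'$ local. Expand the two factors and group the terms by total bandwidth $b$. This gives
$$D_\tau H=\sum_bM_{\tau,b},\qquad D_\tau=\sum_bN_{\tau,b},$$
where each piece is $b$-banded, has norm at most $Ke^{-\mu b}$, and has its nonzero rows and columns in the time window $[\tau-b,\tau+b]$.

After multiplying on the right by $\Pi_{\le\tau}$ and $\Pi_{\ge\tau}$, respectively, we may also assume that $M_{\tau,b}=M_{\tau,b}\Pi_{\le\tau}$ and $N_{\tau,b}=N_{\tau,b}\Pi_{\ge\tau}$. Then (P1) and (8) imply
$$(I-E_\tau)M_{\tau,b}\,q^{r-b}=0,\qquad E_\tau N_{\tau,b}\,\rho^{r+b}=0 .$$
So in the $b$-th pieces of (10) we may replace $q$ by $q-q^{r-b}$, and $\rho^r$ by $\rho^r-\rho^{r+b}=H(q-q^{r+b})$.

*Step 3: summation.* Fix $b$. Values of $\tau$ that are congruent modulo $2b+1$ have disjoint windows, and $E_\tau$ does not mix time coordinates. Hence each sum over $\tau$ is an operator of norm at most $(2b+1)Ke^{-\mu b}$. By (P3),
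$$\|q-\hat q\|\le K\sum_b(2b+1)e^{-\mu b}W_b^{1/2}.$$
By (8), $J(\hat q)-J(q)=\frac12\langle\hat q-q,H(\hat q-q)\rangle$. Cauchy–Schwarz now gives (4). ∎

### B. Near-optimality for every noise distribution

The right side of (3) involves unknown optimal costs, but these can be eliminated. For $\zeta\in(0,1)$ and $m\ge1$, define the probability weights
$$\pi_j=(1-\zeta)\zeta^j\quad(0\le j<m),\qquad\pi_m=\zeta^m .$$
Let $g^{r,m}$ be the strategy with correction
$$q_i=\sum_{j=0}^m\pi_j\,p_i^{i,\,r+m+j}.$$
It uses $r+2m$ rounds and satisfies the input constraints.

**Theorem 2.** Under Assumptions 1–4, the following hold.

1. $\displaystyle\sum_{r\ge1}\big(J(g^r)-J_r^*\big)\le KV$. In particular, $J(g^r)\le J_r^*+\varepsilon V$ for all but at most $K/\varepsilon$ values of $r$.
2. There is $\zeta\in(0,1)$, depending only on the same parameters as $K$, such that for all $r,m\ge1$,
$$J(g^{r,m})\le J_r^*+K\zeta^mV.\tag{11}$$

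*Proof.* Part 1 follows by summing (3) over $r$.

For part 2, let $K_1$ and $\mu$ be the constants in (3), and put $K_2=\sum_{j\in\mathbb Z}e^{-\mu|j|/2}$. Choose $\zeta\in[e^{-\mu/2},1)$ such that $K_1K_2(1-\zeta)\le\zeta$.

Let $s=r+m$. By convexity, $J(g^{r,m})\le\sum_j\pi_jJ(g^{s+j})$. Using (3) and $J^*_{s+j}=J_r^*-\sum_{l=r}^{s+j-1}\delta_l$, we get
$$J(g^{r,m})-J_r^*\le\sum_{l\ge0}(a_l-b_l)\,\delta_l,$$
where
$$a_l=K_1\sum_j\pi_je^{-\mu|l-s-j|},\qquad b_l=\sum_{j:\ r\le l<s+j}\pi_j .$$

Write $k=\max\{l-s,0\}$. For $j\ge0$ we have $\zeta^j\le\zeta^ke^{\mu|l-s-j|/2}$. Therefore
$$a_l\le K_1\zeta^m+K_1K_2(1-\zeta)\zeta^k\le K_1\zeta^m+\zeta^{k+1}.$$
There are four ranges of $l$.

- If $l<r$, then directly from the definition, $a_l\le K_1e^{-\mu m}\le K_1\zeta^m$.
- If $r\le l<s$, then $b_l=1$.
- If $s\le l<s+m$, then $b_l=\zeta^{k+1}$.
- If $l\ge s+m$, then $\zeta^{k+1}\le\zeta^m$.

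In each range, $a_l-b_l\le(K_1+1)\zeta^m$. Since $\sum_l\delta_l=V$, this proves (11). ∎

**Remark 1.** Suppose that $F=0$ and $c_t(z)\ge\lambda|z|^2/2$. Then $z^\circ$ depends only on $x(1)$ and $w(1{:}T{-}1)$. Under any strategy, $w(t)=x(t+1)-Ax(t)-Bu(t)$, so the proof of (P4) gives $V\le KJ_\infty^*$. In this case (11) yields the multiplicative bound $J(g^{r,m})\le(1+K\zeta^m)J_r^*$.

**Remark 2.** The proofs do not depend on the particular delay pattern. Let $\mathcal G_i(t)$ be any control-free filtrations, and let $\mathcal F_i^k(t)$ be generated by the $\mathcal G_j(t)$ with $d(i,j)<k$. These $\sigma$-algebras increase with $t$ and $k$ and satisfy (P1), so both theorems hold for the corresponding sets $\mathcal A^k$. Thus, agents who pool data within $2m$ hops and solve centralized problems match the best correction adapted to $(\mathcal G_i)_{i\in N}$ up to $K\zeta^mV$.

### C. Implementation of the control strategy

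Suppose that the vectors $x(1)$, $w(t)$, $v(t)$, $t\le T$, are mutually independent, with arbitrary dependence across agents inside each vector. Then each surrogate problem is a POMDP. Its state consists of $\bar x(t)$, $e(t)$ and the values of $\tilde y$ still in transit, so its dimension does not grow with $T$. In the quadratic case it has an explicit solution.

**Theorem 3.** In the quadratic case, let $c_t=x^\top Qx+u^\top Ru$, and suppose that
$$\mathbb E[w(t)\mid x(1),w(1{:}t{-}1),v(1{:}t)]=0.\tag{12}$$
Set $S(T+1)=0$ and define
$$\begin{gathered}\Delta(t)=R+B^\top S(t+1)B,\qquad L(t)=\Delta(t)^{-1}B^\top S(t+1)A,\\ S(t)=Q+A^\top S(t+1)A-L(t)^\top\Delta(t)L(t).\end{gathered}$$
Under $g^r$, the correction of agent $i$ is the $i$-th component of the process $p$ generated by $\xi(1)=0$ and
$$\begin{aligned}p(t)&=-(L(t)-L^\circ)\xi(t)-L(t)\hat x^\circ(t)-\hat u^\circ(t),\\ \xi(t+1)&=(A-BL^\circ)\xi(t)+Bp(t),\end{aligned}\tag{13}$$
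where $(\hat x^\circ(t),\hat u^\circ(t))=\mathbb E[z^\circ(t)\mid\mathcal F_i^r(t)]$. Under $g^{r,m}$, the same holds with
$$(\hat x^\circ(t),\hat u^\circ(t))=\sum_{j=0}^m\pi_j\,\mathbb E[z^\circ(t)\mid\mathcal F_i^{r+m+j}(t)].$$

*Proof.* For any feasible $p$ in the surrogate problem, (12) and completion of squares give
$$J(p)=\text{const}+\sum_t\mathbb E\big[(u(t)+L(t)x(t))^\top\Delta(t)(u(t)+L(t)x(t))\big].$$
By (1),
$$u+Lx=\big[p+(L-L^\circ)\xi\big]+\big[u^\circ+Lx^\circ\big].$$
At time $t$, the first bracket is $\mathcal F_i^r(t)$-measurable and the second is control-free. Each summand is smallest when the first bracket equals minus the conditional mean of the second. The recursion (13) achieves this for all $t$ simultaneously. The statement for $g^{r,m}$ follows because (13) is linear in the estimates. ∎

The gains in (13) do not depend on the noise, and the estimates do not depend on the correction or on the cost.

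### D. Limits of the approach

The next result shows that the exceptional values of $r$ in Theorem 2 cannot be excluded. It also shows that the error in (11) cannot decay faster than exponentially in $m$.

**Theorem 4.** For all $r\ge1$ and $m\ge0$, there is a quadratic system on a cycle, with $\lambda=2$, $\Lambda=10$ and $\alpha=1/2$, and there are two noise distributions satisfying (12), with the following property.

Suppose that each $u_i(t)$ is a function of the estimates $\mathbb E[z^\circ(s)\mid\mathcal F_i^k(s)]$, $s\le t$, $k\le r+m$, and that the same functions are used under both distributions. Then, under at least one of the distributions,
$$J\ge J_r^*+16^{-(m+2)}V,\qquad V>0.$$

See Appendix C for the proof, which uses dependent primitive variables.

The following example has independent primitive variables, as in [1]. It shows that Theorem 2 cannot be obtained by comparison with the centralized optimum.

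**Example 1.** Given $r$, take a path with $n=4(r+1)$ agents, $T=3$ and $M=4r+2$. Let $x_i=(a_i,b_i)$, $a_0\equiv0$, and
$$a_i(t+1)=\tfrac12\big(a_i(t)+u_i(t)\big),\qquad b_i(t+1)=\tfrac1M\big(a_i(t)+a_{i-1}(t)\big),\qquad y_i=b_i+v_i .$$
The cost is $c_t=\sum_i(a_i^2+u_i^2)$. Let $a_i(1)=\sigma_i$ be fair signs, let $b_i(1)=0$, and let $v_i(t)$ be uniform on $\{4k/M:k\in\mathbb Z,\ |k|\le M\}$, all independent. The assumptions hold with $L^\circ=F=0$ and with constants and variance bounds that do not depend on $r$.

Only $u_i(2)$ can make use of information. If $\hat\sigma_i$ is agent $i$'s MMSE estimate of $\sigma_i$ at time 2, direct minimization shows that the agent saves $\mathbb E[\hat\sigma_i^2]/80$. The values $M\tilde y_i(2)$ modulo $4$ determine $\sigma_1$ and all the products $\sigma_i\sigma_{i-1}$. Hence $V=n/80$.

An agent $i>r+1$ sees at most $2r+1$ of the values $\tilde y_j(2)$, all with $j\ge2$. Flipping all signs shifts each of them by $0$ or $\pm4/M$. So the laws of its data given $\sigma_i=1$ and given $\sigma_i=-1$ are within $(2r+1)/(2M+1)\le1/4$ in total variation. This gives $\mathbb E[\hat\sigma_i^2]\le\mathbb E|\hat\sigma_i|\le1/4$.

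The remaining agents are a quarter of the network. It follows that $J_r^*-J_\infty^*\ge V/2$.

## V. Main results for Problem 2

**Theorem 5.** In the quadratic case, Theorems 1 and 2 remain true when both the team problems and the surrogate problems are restricted to affine strategies, with $J_r^*$, $\delta_l$ and $V$ defined accordingly.

Suppose, in addition, that the cost is as in Theorem 3, and that $w(t)$ has zero mean and is uncorrelated with $x(1)$, $w(1{:}t{-}1)$ and $v(1{:}t)$. Then the resulting strategies are given by (13) with LLMS estimates in place of MMSE estimates.

*Proof.* The cost of an affine strategy depends only on the first two moments of the primitive variables. So replace these variables by jointly Gaussian ones with the same moments.

Conditional expectation given $\mathcal F_i^k(t)$ now maps affine functions of the primitive variables to affine functions of the available $\tilde y_j(s)$. Hence the projected gradient iteration for a team or surrogate problem, started at zero, stays in a finite-dimensional space of affine corrections. For a small step size it converges to the minimizer, which is therefore affine.

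The result follows by applying Theorems 1–3 to the Gaussian system. In that system, MMSE and LLMS estimates coincide, and the zero-mean and uncorrelatedness conditions imply (12). ∎

## VI. Discussion and Conclusion

Under Assumptions 1–4, the features identified in [1] extend in an approximate form to networks with delayed sharing and coupled agents.

- The loss from solving only centralized problems is controlled by the marginal value of communication.
- Logarithmically many additional rounds compensate for this loss, uniformly in the network size, the horizon and the noise distribution.
- For unconstrained quadratic problems satisfying (12), estimation and control separate on every graph. The linear design differs from the nonlinear one only in its filters.

These results do not describe the exact optimum at a prescribed $r$. Nor do they make the centralized problems easy, since nonlinear filtering on a large network may itself be expensive. We do not know whether the growth condition is needed for non-quadratic costs, or whether Theorem 4 holds with independent primitive variables.

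## Appendix A: Proof of Lemma 1

Let $\mathcal I(i,t)=\{(j,s):s\le t,\ d(i,j)\le r(t-s+1)\}$. Suppose that $(j,s)\in\mathcal I(i,t)$ and $s\ge2$. By the triangle inequality and $r\ge1$,
$$\mathcal I(j,s-1)\subseteq\mathcal I(i,t),\qquad(k,s-1)\in\mathcal I(i,t)\ \text{ whenever } d(j,k)\le1.\tag{14}$$
Also, $\bar x_j(s)$ is a linear function of $u_j(s-1)$ and of $\bar x_k(s-1)$ and $\tilde y_k(s-1)$ with $d(j,k)\le1$.

Fix an $r$-round strategy and a pair $(i,t)$. We show by induction on $s$ that, for $(j,s)\in\mathcal I(i,t)$, both $\bar x_j(s)$ and $y_j(s)=\tilde y_j(s)+C_{jj}\bar x_j(s)$ are functions of $\tilde y$ on $\mathcal I(i,t)$.

For $s=1$ this holds because $\bar x(1)=0$. For the induction step, $u_j(s-1)$ is a function of $y$ on $\mathcal I(j,s-1)$, so (14) applies. Since $(j,t)\in\mathcal I(i,t)$ whenever $d(i,j)\le1$, the correction $q_i(t)=u_i(t)+(L^\circ\bar x(t))_i$ is $\mathcal F_i^r(t)$-measurable.

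Conversely, fix $q\in\mathcal A^r$ and set $u=q-L^\circ\bar x$ recursively. Then $u_j(s-1)$ is a function of $\tilde y$ on $\mathcal I(j,s-1)$ and of $\bar x_k(s-1)$ with $d(j,k)\le1$. The same induction shows that, for $(j,s)\in\mathcal I(i,t)$, both $\bar x_j(s)$ and $\tilde y_j(s)$ are functions of $y$ on $\mathcal I(i,t)$. Hence so is $u_i(t)$.

Both constructions preserve square integrability and affineness. If constraints are present, then $L^\circ=0$ and $q=u$. ∎

## Appendix B: Proof of Lemma 2

Define $\|M\|_\theta=\inf\sum_be^{\theta b}\|M^{(b)}\|$, where the infimum is over all decompositions into $b$-banded pieces. A matrix is local exactly when $\|M\|_\theta\le K$ for some constant $\theta>0$.

1) Bandwidths add under multiplication. So $\|\cdot\|_\theta$ is subadditive, submultiplicative and invariant under transposition.

2) Choose a constant $K_0\ge\|M\|$, and put $P=I-M/K_0$ and $\beta=\lambda/K_0$. Then $P$ is local and $\|P\|\le1-\beta$. Choose a constant $b_0$ such that
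$$\sum_{b>b_0}e^{\mu b/2}\|P^{(b)}\|\le\beta/8.$$
The matrix $\sum_{b\le b_0}P^{(b)}$ is $b_0$-banded and has norm at most $1-7\beta/8$. Thus, for a sufficiently small constant $\theta\le\mu/2$,
$$\|P\|_\theta\le e^{\theta b_0}(1-7\beta/8)+\beta/8\le1-\beta/2 .$$
The series $M^{-1}=K_0^{-1}\sum_kP^k$ then gives $\|M^{-1}\|_\theta\le2/\lambda$.

3) By (1) and Assumption 2, the part of $\Phi$ with time lag $b$ is $b$-banded and has norm at most $K\alpha^b$. So $\Phi$ is local.

We have $\nabla^2f=\Phi^\top\operatorname{diag}_t(\nabla^2c_t)\,\Phi$, where the middle factor is $1$-banded and has norm at most $\Lambda$. If $(x,u)=\Phi q$, then $u+L^\circ x=q$. Hence Assumption 3 gives $\nabla^2f\succeq\lambda I$. Take $H$ to be the average of $\nabla^2f$ over the segment from $q'$ to $q$. ∎

## Appendix C: Proof of Theorem 4

Take the cycle $\mathbb Z/n\mathbb Z$ with $n=4(r+m+1)$ and adjacency matrix $\Gamma$. Let
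$$T=2,\quad A=B=\tfrac12I,\quad C=0,\quad L^\circ=F=0,\quad Q=4I,\quad R=3I-\Gamma .$$
Let $w=0$ and $v(2)=0$. The initial state is zero except at agent $o=m+1$, where it is a fair sign $\sigma$.

Write $u=u(1)$ and $M=4I-\Gamma\succeq2I$. Up to an additive constant, the cost is
$$\mathbb E[u^\top Mu+2\sigma u_o]+\mathbb E[u(2)^\top Ru(2)].$$

Let $\kappa_j$ be fair signs, independent of each other and of $\sigma$. The two distributions are:

- (I) $v_j(1)=(\kappa_j,\ \sigma\kappa_{j-2r})$ for every $j$;
- (II) $v_{-r}(1)=(\kappa_{-r},0)$, $v_r(1)=(0,\sigma\kappa_{-r})$, and $v_j(1)=0$ otherwise.

Under both, a centralized controller knows $\sigma$. So $V=(M^{-1})_{oo}\in(0,1/2]$.

Under both, agent $0$ knows $\sigma$ at time 1 if it has $k\ge r$ rounds, and its data are independent of $\sigma$ if $k<r$. Its estimates, and therefore $u_0$, are the same function of $\sigma$ in the two cases.

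Put $\beta=(M^{-1})_{0o}$. The expansion $M^{-1}=\frac14\sum_k(\Gamma/4)^k$ gives $\beta\ge4^{-(m+2)}$.

Under (I), every agent knows $\sigma$ after $r$ rounds. The optimal action is $-\sigma$ times column $o$ of $M^{-1}$, so
$$J-J_r^*\ge2\,\mathbb E(u_0+\sigma\beta)^2.$$

Under (II), agent $o$ does not see sensor $-r$ at time 1, even with $r+m$ rounds. So $\mathbb E[\sigma u_o]=0$, the optimal $r$-round action is zero, and
$$J-J_r^*\ge2\,\mathbb E u_0^2.$$

The two lower bounds add up to at least $\beta^2$. Hence one of them is at least $\beta^2/2\ge16^{-(m+2)}V$. ∎
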